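# Target Defense by Many Pursuers among Obstacles: Hardness at One Corner, an Approximation Scheme in Simply Connected Polygons, and a Sharp Threshold in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without obstacles, a team of faster pursuers can defend a target exactly when the evader's dominance region misses it. With obstacles this test can fail for non-anticipative strategies. This article studies what an efficient method can achieve in its place, for one evader, any number of pursuers with a common speed, and zero capture radius. We first prove that deciding the winner is strongly NP-hard in the plane with a single corner obstacle, for every fixed rational speed ratio $\alpha>1$. We then show that in every simply connected polygonal region with a polygonal target, the least winning speed can be approximated within a factor $1+\varepsilon$, together with a winning strategy. For fixed $\varepsilon$, the running time is polynomial in the size of the environment and linear in the number of pursuers. Finally, we find the exact limit of efficient approximation for finite targets among polyhedral obstacles in three dimensions. The dominance test distinguishes in polynomial time a team that wins at speed $\alpha$ from one that cannot win at speed $\alpha+2+\varepsilon$, and the same task with $\alpha+2-\varepsilon$ is NP-hard. The existence of an approximation scheme for planar regions with holes remains open.

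## 1 Introduction

In a target defense game, an evader tries to reach a given set and a team of pursuers tries to capture it first [1]. A pursuit strategy can be implemented only if it is non-anticipative, that is, independent of the evader's future motion [2]. The Hamilton–Jacobi–Isaacs equation describes the solution under this information pattern and accommodates obstacles [3]. For $k$ pursuers in the plane, however, it is posed in dimension $2k+2$, and a grid for it grows exponentially with $k$.

The geometric method avoids this growth. It works with the evader's dominance region, the set of points that the evader can reach before every pursuer. Dorothy et al. [4] confined the evader to any neighborhood of its initial Apollonius disc. Huang, Liang, Xu and Deng [5] proved exact confinement in the free plane, for any capture radius. Zhao and Ji [6] proved that, in any dimension and without obstacles, a team no slower than the evader wins if and only if the dominance region misses the target. Ivanov and Koshkin [7] obtained a discrete-time result for convex targets and positive capture radii.

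Less is known when there are obstacles. Oyler et al. [8] constructed dominance regions from shortest paths. Huang et al. [5] showed that a single corner can make it impossible to hold the evader in this region non-anticipatively. They gave a sufficient condition for one pursuer and one corner, and named general obstacles and multi-agent games as further problems. Yan et al. [9] gave sufficient winning conditions for teams among polygonal obstacles, and [6] showed that obstacles can make the smallest winning coalition arbitrarily large.

Hardness results exist for games with extended bodies [10] and for games in which the two sides move in different regions [11,12]. Abel et al. [11] also gave a pseudopolynomial approximation scheme for their game. In our setting all players are points in the same region and the pursuers are faster. To our knowledge, it was not known whether this game can be solved, exactly or to arbitrary accuracy, in time polynomial in the number of pursuers once obstacles are present.

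Let the evader have speed $1$, and let $\alpha^*$ be the infimum of the common speeds at which the team wins with zero capture radius. Our results are the following.

(a) With the single corner obstacle of [5] and a finite target, deciding the winner is strongly NP-hard for each fixed rational speed $\alpha>1$ (Theorem 5). Unless P = NP, no test that runs in polynomial time is exact for teams, even in this environment.

(b) In simply connected polygonal regions with polygonal targets, $\alpha^*$ has a polynomial-time approximation scheme whose running time is linear in $k$ (Theorem 7). The scheme returns a strategy that achieves exact capture. By (a), it cannot be made polynomial in $1/\varepsilon$ unless P = NP.

(c) In every environment, the dominance test determines $\alpha^*$ up to an additive error of $2$ (Proposition 4). For finite targets in three-dimensional polyhedral environments, it is NP-hard to reduce this error by any fixed amount, at every fixed rational $\alpha>1$ (Theorem 13).

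Several ingredients come from earlier work. Feng and Yu [13] used number partitioning to prove hardness of static perimeter guarding by heterogeneous robots. Following a Lipschitz image of the evader is a familiar pursuit technique [14], and so is the use of nonpositive curvature [15]. We also use a reference motion as in control with a guide [16], a finite approximating game as in [10,11], and speed augmentation in the sense of [17]. The main new step in (b) is Lemma 8. It shows that a pursuer only ever needs to chase the evader or to move to a point of a fixed lattice, however many narrow passages the region has.

Section 2 defines the game. Sections 3, 4 and 5 prove (a), (b) and (c). Section 6 applies the results to the size of winning coalitions, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Environments and shortest paths

We write $\|\cdot\|$ for the Euclidean norm. The environment $X$ is a closed connected polygonal region of $\mathbb R^2$ or polyhedral region of $\mathbb R^3$. A polygonal region is a surface whose boundary consists of finitely many segments, rays and lines. In Section 5 we also use finite networks, that is, graphs whose edges are intervals of given lengths. The shortest path distance in $X$ is denoted by $d$, and speeds of paths refer to $d$.

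A simply connected polygonal region is locally CAT(0), and hence CAT(0) by the Cartan–Hadamard theorem [18, II.4.1]. We use two consequences [18, II.1.4, II.2.2]. First, any two points $x,y$ are joined by a unique shortest path $[x,y]$. Second, let $[x,y]_\lambda$ be the point of this path at distance $\lambda d(x,y)$ from $x$. Then

$$
d\big([x,y]_\lambda,[x',y']_\lambda\big)\le(1-\lambda)\,d(x,x')+\lambda\, d(y,y'),\qquad 0\le\lambda\le1. \tag{1}
$$

### 2.2 Target defense games and information pattern

The target $T\subseteq X$ is nonempty and closed. The evader starts at $e_0\notin T$ and follows a $1$-Lipschitz path $e:[0,\infty)\to X$. Pursuer $i\in\{1,\dots,k\}$ starts at $p_{i0}\ne e_0$ and follows an $\alpha$-Lipschitz path $p_i$, where $\alpha\ge1$. Speeds are thus upper bounds, as in [6,7,9], whereas [5] keeps them constant. Capture occurs when $p_i(t)=e(t)$ for some $i$.

**Definition 1.** A *strategy* assigns paths of the pursuers to each path of the evader. It is *non-anticipative* if, for every $t$, evader paths that agree on $[0,t]$ receive responses that agree on $[0,t]$. The team *wins at speed $\alpha$* if it has a non-anticipative strategy under which $e(\tau)\in T$ implies capture at or before time $\tau$. The *critical speed* $\alpha^*$ is the infimum of the speeds $\alpha\ge1$ at which the team wins.

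A team that wins at one speed wins at every larger speed. Since $\alpha\ge1$, a pursuer that captures the evader can stay on it. We therefore assume throughout that a winning strategy satisfies

$$
e(\tau)\in T\ \Longrightarrow\ p_i(\tau)=e(\tau)\ \text{ for some } i. \tag{2}
$$

### 2.3 Dominance region and critical speed

**Definition 2.** The evader's *dominance region* at speed $\alpha$ is

$$
\mathcal D_\alpha=\{x\in X:\ d(p_{i0},x)>\alpha\, d(e_0,x)\text{ for all }i\}.
$$

The *dominance test* asks whether $\mathcal D_\alpha\cap T=\emptyset$. The least speed that passes it is

$$
\alpha_D=\max\Big\{1,\ \sup_{x\in T}\min_i \frac{d(p_{i0},x)}{d(e_0,x)}\Big\}.
$$

A winning team passes this test at every moment of play.

**Lemma 3.** Under a winning strategy at speed $\alpha$, for every evader path, every $t\ge0$ and every $x\in T$,

$$
\min_i d(p_i(t),x)\le\alpha\, d(e(t),x).
$$

Consequently, $\min_i d(p_i(t),e(t))\le(\alpha+1)\,d(e(t),T)$.

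**Proof.** Change the evader's path after time $t$ so that it runs to $x$ at unit speed along a shortest path. This does not change the pursuers' positions at time $t$. By (2), one of them is at $x$ after a further time $d(e(t),x)$. For the second claim, take $x$ nearest to $e(t)$ and use the triangle inequality. ∎

**Proposition 4.** Let $\mu=\min_i d(p_{i0},e_0)/d(e_0,T)$. The pursuer nearest to $e_0$ wins alone at speed $\mu+1$, and

$$
\mu-1\le\alpha_D\le\alpha^*\le\mu+1\le\alpha_D+2 .
$$

**Proof.** Put $\rho=d(e_0,T)$. The first inequality is the triangle inequality at a point of $T$ nearest to $e_0$, and it implies the last. The second is Lemma 3 at $t=0$.

At speed $\mu+1$, the nearest pursuer runs to $e_0$ and then follows the evader's trail, occupying $e((\mu+1)t-\mu\rho)$ at time $t\le\rho$. This is non-anticipative and gives capture by time $\rho$. The evader cannot be in $T$ earlier. ∎

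## 3 Hardness with a single corner obstacle

In this section

$$
X=\mathbb R^2\setminus\{(x_1,x_2):x_1>|x_2|\},\qquad e_0=(3/5,-4/5).
$$

This is the environment of [5, Section 5] with a right-angled corner at the origin.

**Theorem 5.** Fix a rational $\alpha>1$. Given the pursuers' initial positions and a finite target in this environment, it is strongly NP-hard to decide whether the team wins at speed $\alpha$. Unless P = NP, no algorithm approximates $\alpha^*$ within a factor $1+\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.

The proof builds on the mechanism of the counterexample in [5]. While the evader runs to the corner, each pursuer must choose which of the targets behind it to cover.

### 3.1 Construction

An instance of 3-PARTITION consists of positive integers $a_1,\dots,a_{3m}$ and $B$, with $B/4<a_i<B/2$ and $\sum_i a_i=mB$. It asks whether the $a_i$ can be split into $m$ groups of sum $B$. The problem is NP-complete even when the numbers are written in unary [19]. Put

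$$
R=2mB,\qquad \sigma=\frac1{16\alpha R^2},\qquad S=\sigma R,\qquad \kappa=\frac{2\alpha^2-1}{4\alpha(\alpha+1)} .
$$

Then $0<\kappa<1/2$, $S\le1/32$ and $\alpha^2S^4=\sigma^2/256$. The set

$$
J=\{2Bl+j:\ 0\le l<m,\ 1\le j\le B\}\subseteq[1,R]
$$

consists of $m$ blocks of $B$ consecutive integers. Integers in different blocks differ by more than $B$. The target is

$$
T=\{x(\sigma j):j\in J\},\qquad x(s)=(s,\,1-\kappa s^2).
$$

There are $k=3m$ pursuers, with

$$
p_{i0}=(0,\,2\alpha+1-\omega_i),\qquad \omega_i=\frac{\sigma^2b_i^2}{4\alpha},\qquad b_i=\frac{a_i}2-\frac14 .
$$

All numerators and denominators are bounded by a polynomial in $mB$.

Define $F(c,s)=\|c-x(s)\|^2-\alpha^2\|x(s)\|^2$. When the evader is at the corner, $F(c,s)\le0$ says that a straight run from $c$ reaches $x(s)$ in time.

**Lemma 6.** Let $0\le s\le S$, and write $c=(u,\ \alpha+1-\omega_i+\zeta)$.

(a) If $\|c-p_{i0}\|\le\alpha$ and $|s-2u|\ge\sigma a_i/2$, then $F(c,s)\ge\sigma^2/64$.

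(b) If $0\le u\le S$, $\zeta=\alpha-\sqrt{\alpha^2-u^2}$ and $|s-2u|\le\sigma(a_i-1)/2$, then $\|c-p_{i0}\|=\alpha$ and $F(c,s)<0$.

**Proof.** The condition $\|c-p_{i0}\|\le\alpha$ is equivalent to $2\alpha\zeta-u^2\ge\zeta^2$. Expanding $F$ and using $2\alpha\kappa(\alpha+1)=\alpha^2-\frac12$ gives

$$
F(c,s)=\tfrac12\big[(s-2u)^2-\sigma^2b_i^2\big]+(2\alpha\zeta-u^2)+(\zeta-\omega_i+\kappa s^2)^2-\alpha^2\kappa^2s^4 . \tag{3}
$$

(a) Here $|s-2u|\ge\sigma(b_i+\frac14)$, so the first term of (3) is at least $\sigma^2/32$. The next two terms are nonnegative, and $\alpha^2\kappa^2s^4\le\sigma^2/256$.

(b) Here $|s-2u|\le\sigma(b_i-\frac14)$ and $b_i\ge\frac14$, so the first term is at most $-\sigma^2/32$. We have $2\alpha\zeta-u^2=\zeta^2$, and each of $\zeta$, $\omega_i$ and $\kappa s^2$ lies in $[0,S^2]$. Hence $F(c,s)\le-\sigma^2/32+5S^4<0$. ∎

### 3.2 Proof of Theorem 5

Let $\gamma=\sigma^2/(1400\alpha)$. We show that a partition yields a win at speed $\alpha$, and that a win at speed $\alpha+\gamma$ yields a partition. Since $1/\gamma$ is polynomial in $mB$, both assertions of the theorem follow.

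*From a partition to a strategy.* Split $J$ into runs $J_i$ of $a_i$ consecutive integers, and let $T_i$ be the corresponding targets. Apply Lemma 6(b) with $2u/\sigma$ equal to the midpoint of $J_i$. This gives a point $c_i$ with

$$
\|c_i-p_{i0}\|=\alpha,\qquad \|c_i-x\|\le\alpha\|x\|\quad(x\in T_i).
$$

Let $\nu=-e_0$, and let $C\subset X$ be the convex cone generated by $(1,1)$ and $\nu$. It contains $T$ and all the points $p_{i0}$ and $c_i$.

The map that sends $0$ to $c_i$ and fixes $T_i$ is $\alpha$-Lipschitz. By Kirszbraun's theorem [20], every Lipschitz map from a subset of $\mathbb R^2$ to $\mathbb R^2$ extends to the plane with the same constant. Composing the extension with the nearest point projection onto $C$, we obtain an $\alpha$-Lipschitz map $g_i:\mathbb R^2\to C$ that sends $0$ to $c_i$ and fixes $T_i$.

Define $r:X\to C$ by

$$
r(y)=y\quad(y\in C),\qquad r(y)=\max\{y\cdot\nu,0\}\,\nu\quad(y\in\overline{X\setminus C}).
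$$

The two sets meet exactly in the ray through $\nu$, where the formulas agree. Each formula is $1$-Lipschitz, so $\|r(y)-r(y')\|\le d(y,y')$.

Moreover, $r(y)=0$ whenever $d(e_0,y)\le1$. Indeed, such a point has $y\cdot\nu\le0$. It can lie in $C$ only if $y=0$, because a path from $e_0$ enters $C$ at a point $t\nu$ with $t\ge0$, and $\|t\nu-e_0\|=1+t$.

Let pursuer $i$ run straight to $c_i$ during $[0,1]$, and put $p_i(t)=g_i(r(e(t)))$ for $t\ge1$. This path is continuous at $t=1$, stays in $C$, has speed at most $\alpha$, and is non-anticipative. If $e(\tau)\in T_i$, then $\tau>1$ and $p_i(\tau)=e(\tau)$. Thus the team wins at speed $\alpha$.

*From a strategy to a partition.* Suppose the team wins at speed $\alpha+\gamma$. Let the evader run to the origin, arriving at time $1$. Choose $c_i$ with $\|c_i-p_{i0}\|\le\alpha$ and $\|c_i-p_i(1)\|\le\gamma$, and let $u_i$ be its first coordinate.

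Take $j\in J$ and $x=x(\sigma j)$, so that $\|x\|\le2$. By Lemma 3, some $i$ satisfies $\|p_i(1)-x\|\le(\alpha+\gamma)\|x\|$. Then $\|c_i-x\|\le\alpha\|x\|+3\gamma$, and

$$
F(c_i,\sigma j)\le12\alpha\gamma+9\gamma^2\le21\alpha\gamma<\sigma^2/64 .
$$

By Lemma 6(a), $|j-2u_i/\sigma|<a_i/2$.

Hence the sets $J_i=\{j\in J:|j-2u_i/\sigma|<a_i/2\}$ cover $J$. Each $J_i$ has at most $a_i$ elements and lies in a single block. Since $|J|=\sum_i a_i$, the sets are disjoint and $|J_i|=a_i$. Grouping the indices $i$ by block gives the partition. ∎

## 4 An approximation scheme in simply connected polygonal regions

In this section $X$ is a simply connected polygonal region, bounded or not. For the algorithm, $T$ is a finite union of closed convex polygons, possibly segments or points. All data are rational. Let $n$ be the total number of edges and vertices of $X$ and $T$, and let $b$ be the largest bit length of a coordinate in the input.

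**Theorem 7.** For each fixed $\varepsilon>0$ there is an algorithm that, for such an instance, computes a speed $\beta$ with

$$
\alpha^*\le\beta\le(1+\varepsilon)\alpha^*
$$

and a non-anticipative strategy that wins at speed $\beta$. Its running time is at most $k\,(n+b)^{C(\varepsilon)}$, where $C(\varepsilon)$ depends only on $\varepsilon$.

A direct discretization meets two difficulties. A small ball of $X$ may contain on the order of $n$ separate passages, so the team can have exponentially many moves even in one short step. Also, a discretization gives only approximate capture over a finite horizon. The next two lemmas remove these difficulties.

### 4.1 Two geometric lemmas

In Lemma 8, $p$ is a pursuer's position, $w$ is the point it intends to move to, and $y$ is the evader's position. The proof of Lemma 10 will show that any point of $[w,y]$ serves the pursuer as well as $w$.

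**Lemma 8.** Let $\eta>0$ and $G=X\cap\frac\eta2\mathbb Z^2$. Let $p,w,y\in X$ with $d(p,w)\le s$, and let $c$ be the point of $[p,y]$ at distance $\min\{s,d(p,y)\}$ from $p$. Then at least one of the following holds:

(a) $d(c,[w,y])\le3\eta$;

(b) some $z\in G$ satisfies $d(z,[w,y])\le\eta$ and $d(p,z)\le s+2\eta$.

**Proof.** Move along $[w,y]$ from $w$, and let $m$ be the first point at which

$$
d(m,[p,y])\le\eta\qquad\text{or}\qquad d(m,[p,w])\ge\eta .
$$

Such a point exists because $y$ qualifies. By continuity $d(m,[p,w])\le\eta$, and so $d(p,m)\le s+\eta$.

*Case 1: some $m'\in[p,y]$ has $d(m,m')\le\eta$.* Then $d(p,m')\le s+2\eta$. If $c$ strictly precedes $m'$ on $[p,y]$, then $d(p,c)=s$, so $d(c,m')\le2\eta$ and $d(c,m)\le3\eta$. Otherwise $c\in[m',y]$, and by (1) it is within $\eta$ of $[m,y]\subseteq[w,y]$. In both situations (a) holds.

*Case 2: $d(m,[p,y])>\eta$ and $d(m,[p,w])=\eta$.* By uniqueness of shortest paths, any two sides of the triangle $pwy$ intersect in an arc issuing from their common vertex. Let $p',w',y'$ be the far ends of these arcs.

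The point $m$ lies on neither $[p,w]$ nor $[p,y]$. Hence $w',m,y'$ are distinct and occur in this order on $[w,y]$. It follows that $w'\notin[p,y]$ and $y'\notin[p,w]$, so

$$
\Gamma=[p',w']\cup[w',y']\cup[y',p']
$$

is a simple closed polygon. Its interior $U$ lies in $X$, because $X$ is simply connected.

The interior angle of $\Gamma$ at $m$ is at least $\pi$, since otherwise $[w,y]$ could be shortened through $U$. So an open half-plane of directions at $m$ points into $U$. Follow a ray in such a direction until it first meets $\Gamma$, at a point $m''$.

The segment $mm''$ lies in $X$, so it is the shortest path between its ends. If $m''$ were on $[w',y']$, uniqueness would place this segment in $\Gamma$, which is false. Therefore $m''\in[p,w]\cup[p,y]$, and $\|m-m''\|\ge\eta$.

Thus $X$ contains an open half-disc of radius $\eta$ centered at $m$. It contains an open disc of radius $\eta/2$, and hence a point $z\in G$. The segment $mz$ lies in $X$, so $d(m,z)\le\eta$, and (b) holds. ∎

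The second lemma turns a small reserve of speed into exact capture.

**Lemma 9.** Let $a\ge1$ and $\theta>0$. Let $\bar p$ be an $a$-Lipschitz path and $e$ a $1$-Lipschitz path, with $\bar p(0)\ne e(0)$. Put

$$
g(t)=d(\bar p(t),e(t)),\qquad \lambda(t)=\min\Big\{1,\ \theta\int_0^t\frac{dv}{g(v)}\Big\},\qquad p(t)=[\bar p(t),e(t)]_{\lambda(t)} .
$$

Then $p$ starts at $\bar p(0)$ and is $(a+\theta)$-Lipschitz. The point $p(t)$ depends only on $\bar p$ and $e$ on $[0,t]$, and it equals $e(t)$ once $\lambda(t)=1$.

**Proof.** Only the speed bound needs an argument. Since $g$ is Lipschitz, the integral diverges at a zero of $g$. So $g>0$ up to and including the first time $t_1$ at which $\lambda=1$, where $t_1=\infty$ if there is no such time. For finite $t<t'\le t_1$, inequality (1) gives

$$
d(p(t),p(t'))\le a(t'-t)+(\lambda(t')-\lambda(t))\,g(t')=a(t'-t)+\theta\int_t^{t'}\frac{g(t')}{g(v)}\,dv .
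$$

Sum this over finer and finer subdivisions of $[t,t']$. The ratios under the integrals tend uniformly to $1$, which gives the bound $(a+\theta)(t'-t)$. After $t_1$ we have $p=e$. ∎

### 4.2 A finite game

Let $0<\varepsilon\le1$ and $1\le\alpha\le12/\varepsilon$. Translate and scale so that $e_0=0$ and $1\le d(e_0,T)\le2$. Put

$$
W=\lceil \exp(6/\varepsilon)\rceil,\qquad h=\frac1{3W},\qquad N=6W^2,\qquad L=Nh=2W,
$$

$$
\eta=\frac{\varepsilon h}{12N},\qquad h'=h+3\eta,\qquad s=\alpha h' .
$$

These choices give

$$
h'\le\tfrac54h,\qquad s+3\eta\le\big(1+\tfrac\varepsilon2\big)\alpha h\le\tfrac32\alpha h,\qquad (5N+2)\eta\le h . \tag{4}
$$

Let $Q=[-7\alpha L,7\alpha L]^2$, and let $G$ be as in Lemma 8. The size of $G\cap Q$ is at most a number $M$ that depends only on $\varepsilon$.

Cut $X$ into $O(n)$ closed convex pieces, and intersect each piece with $Q$ and with each square of the lattice $\frac\eta2\mathbb Z^2$. Choose a point in each nonempty intersection. Together with $G\cap Q$, which contains $e_0$, these points form a set $Z$ of size $O(nM)$. Every point of $X\cap Q$ is within distance $\eta$ of $Z$.

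For the distances between points of $Z$, and from points of $Z$ to $T$, fix approximations $\hat d$ with $d\le\hat d\le d+\eta$.

The evader starts the finite game at $y_0=e_0$. Each pursuer with $\|p_{i0}\|\le4\alpha L$ starts at a point $q_0^i\in Z$ within distance $\eta$ of $p_{i0}$. The other pursuers do not take part. Round $j=1,\dots,N$ has three steps.

1. The evader moves to a point $y_j\in Z$ with $\hat d(y_{j-1},y_j)\le h'$.
2. Each pursuer chooses $q_j^i$ by one of two kinds of move.
   - The *chase move* leads to a prescribed point of $Z$ within $2\eta$ of the point $c$ of Lemma 8, taken with $p=q^i_{j-1}$ and $y=y_j$.
   - A *lattice move* leads to any $z\in G\cap Q$ with $\hat d(q^i_{j-1},z)\le s+3\eta$.
3. The team loses if $\hat d(y_j,T)\le h+2\eta$ and $\hat d(q^i_j,y_j)>4\alpha h$ for all $i$.

The team wins the finite game if it can avoid losing in all $N$ rounds.

Every pursuer move has length at most $s+3\eta$. By (4), all pursuer positions have norm at most $6\alpha L$, and all points within $s+2\eta$ of them lie in $Q$. Thus the chase move is always defined, and the point $z$ of Lemma 8(b) is always a legal lattice move.

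The next three lemmas hold for every closed target.

**Lemma 10.** If the team wins at speed $\alpha$, then it wins the finite game.

**Proof.** As the moves $y_1,y_2,\dots$ arrive, let a continuous evader travel along $[y_{j-1},y_j]$ during $[(j-1)h',jh']$. Let $w_j^i$ be the position of pursuer $i$ at time $jh'$ under the winning strategy. It depends only on $y_1,\dots,y_j$, and $d(w^i_{j-1},w^i_j)\le s$.

We choose the moves of each participating pursuer so that, omitting the index $i$,

$$
d\big(q_j,[w_j,y_j]\big)\le(5j+1)\eta . \tag{5}
$$

This holds for $j=0$. Assume it for $j-1$, and put $\Delta=(5j-4)\eta$. Choose $\lambda$ with $d(q_{j-1},[w_{j-1},y_{j-1}]_\lambda)\le\Delta$, and let $m=[w_j,y_j]_\lambda$. By (1) and $h'\le s$, we have $d(q_{j-1},m)\le s+\Delta$. So some $w\in[q_{j-1},m]$ satisfies

$$
d(q_{j-1},w)\le s,\qquad d(w,m)\le\Delta .
$$

By Lemma 8, some legal move ends within $5\eta$ of $[w,y_j]$. By (1), every point of $[w,y_j]$ is within $\Delta$ of $[m,y_j]\subseteq[w_j,y_j]$. This proves (5).

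Suppose now that $\hat d(y_j,T)\le h+2\eta$. By Lemma 3, some pursuer has $d(w_j^i,y_j)\le(\alpha+1)h'\le\frac52\alpha h$. This pursuer takes part in the finite game, because

$$
d(p_{i0},e_0)\le Ns+\tfrac52\alpha h+Nh'\le4\alpha L .
$$

By (4) and (5), $\hat d(q^i_j,y_j)\le\frac52\alpha h+(5N+2)\eta\le4\alpha h$. So the team does not lose. ∎

**Lemma 11.** Suppose that the team wins the finite game and that some pursuer has $d(p_{i0},e_0)\le5\alpha$. Then the team wins at speed $(1+\varepsilon)\alpha$, and capture occurs by time $L$.

**Proof.** At time $jh$, choose $y_j\in Z$ within $\eta$ of $e(jh)$ by a fixed rule. Then $\hat d(y_{j-1},y_j)\le h'$, so these are legal moves. Let $q_j^i$ be the winning replies, which are known at time $jh$.

Define reference paths $\bar p_i$ that follow shortest paths at constant speed on each time step. During $[0,h]$, the path $\bar p_i$ goes from $p_{i0}$ to $q^i_0$. During $[jh,(j+1)h]$, for $1\le j\le N$, it goes from $q_{j-1}^i$ to $q_j^i$. Afterwards it is constant. For a pursuer outside the finite game, $\bar p_i$ is constant throughout.

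These paths are non-anticipative, and by (4) their speed is at most $a=(1+\varepsilon/2)\alpha$. Let each pursuer follow the path given by Lemma 9 with $\theta=\varepsilon\alpha/2$. Its speed is at most $(1+\varepsilon)\alpha$. Each function $g_i=d(\bar p_i,e)$ is $3\alpha$-Lipschitz.

For a pursuer with $g_i(0)\le5\alpha$, we have $g_i(t)\le3\alpha(2+t)$. Hence

$$
\theta\int_0^L\frac{dt}{g_i(t)}\ge\frac\varepsilon6\ln(1+W)\ge1,
$$

and capture occurs by time $L$.

Suppose that $e(\tau)\in T$ for some $\tau<L$. Then $\tau\ge1$. For $j=\lfloor\tau/h\rfloor$ we have $d(y_j,e(\tau))\le h+\eta$, so $\hat d(y_j,T)\le h+2\eta$. Some pursuer therefore has $d(q_j^i,y_j)\le4\alpha h$, and

$$
g_i(\tau)\le\tfrac32\alpha h+4\alpha h+h+\eta\le7\alpha h\le3\alpha/W .
$$

It follows that $g_i(t)\le3\alpha(1/W+\tau-t)$ on $[0,\tau]$. Hence

$$
\theta\int_0^\tau\frac{dt}{g_i(t)}\ge\frac\varepsilon6\ln(1+W\tau)\ge1,
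$$

and this pursuer captures the evader by time $\tau$. ∎

**Lemma 12.** Let $K=(M+1)^N$. The winner of the finite game is unchanged if only $K$ pursuers are kept at each starting point that has more, and at most $MK$ pursuers may make lattice moves in each round.

**Proof.** Label each pursuer move by its lattice point or by the symbol "chase". There are at most $K$ words of length $N$ in these labels.

Suppose that $K$ pursuers stand at one point $z$ at the start of a round. Distribute all the words among them. Let each pursuer execute its word from then on, chasing whenever a label is illegal. Whatever the evader does, after each later round these pursuers occupy every point that any pursuer starting from $z$ could then occupy. The losing condition depends only on the set of occupied points, and enlarging that set cannot hurt the team. So any further pursuers at $z$ can be removed without changing the winner.

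This proves the claim about starting points. If a winning reply sends more than $K$ pursuers to one point by lattice moves, let the surplus chase instead. The resulting position is still winning. Thus every winning position has a winning reply with at most $MK$ lattice moves. ∎

### 4.3 Proof of Theorem 7

We may take $\varepsilon$ rational and at most $1$. Shortest paths in $X$ can be computed in polynomial time [21]. A shortest path to $T$ ends at a vertex of $T$, or at the foot of a perpendicular from its starting point or from a vertex of $X$. So a rational set $Z$, the values $\hat d$ and the chase moves can be computed in time polynomial in $n+b$.

We process the pursuers one at a time, rounding each to $Z$ and keeping at most $K$ at each point. At most $k'=K|Z|$ of them remain. By Lemma 12, it suffices to search a game tree of $N$ rounds. In each round the evader has at most $|Z|$ moves and the team has at most $(k'M+1)^{MK}$ replies. The numbers $M,N,K$ depend only on $\varepsilon$. Backward induction therefore decides the finite game, and finds a winning strategy if there is one, within the stated time.

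It remains to choose the speeds to test. Compute a rational $\hat\mu\in[\mu,\mu+\frac12]$, and put $\alpha_0=\max\{1,\hat\mu-\frac32\}$. By Proposition 4,

$$
\alpha_0\le\alpha^*\le\mu+1\le\alpha_0+\tfrac52 .
$$

If $\alpha_0\ge3/\varepsilon$, return $\beta=\alpha_0+3$ with the strategy of Proposition 4.

Otherwise $\alpha^*\le6/\varepsilon$. Solve the finite game for $\alpha_j=(1+\varepsilon)^j\alpha_0$, $j=0,1,\dots$, until the team wins it. By Lemma 10, every failed value is at most $\alpha^*$. So the number of tests is bounded in terms of $\varepsilon$, and every tested value satisfies

$$
\alpha_j\le(1+\varepsilon)\alpha^*\le12/\varepsilon .
$$

Also $\min_i d(p_{i0},e_0)\le2\mu\le2\alpha_0+3\le5\alpha_j$. At the successful value, Lemma 11 gives a winning strategy at speed $\beta=(1+\varepsilon)\alpha_j\le(1+\varepsilon)^2\alpha^*$. Replacing $\varepsilon$ by $\varepsilon/3$ finishes the proof. ∎

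## 5 The limit of efficient approximation in three dimensions

The additive error $2$ in Proposition 4 comes from a very simple strategy. In three dimensions, no efficient method improves on it unless P = NP.

**Theorem 13.** Fix rationals $\alpha>1$ and $0<\varepsilon<1$. Consider rational instances with a polyhedral environment in $\mathbb R^3$ and a finite target.

(a) Instances in which the team wins at speed $\alpha$ can be distinguished in polynomial time from those in which it does not win at speed $\alpha+2+\varepsilon$.

(b) It is NP-hard to distinguish instances in which the team wins at speed $\alpha$ from those in which it does not win at speed $\alpha+2-\varepsilon$.

Since $\alpha_D\ge1$, the dominance test determines $\alpha^*$ within a factor $3$. Taking $\alpha$ close to $1$ in (b) shows that every smaller constant factor is NP-hard to achieve.

We first prove (b) on networks.

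**Lemma 14.** Fix rationals $\alpha>1$ and $0<\varepsilon<1$, and put $\beta=\alpha+2-\varepsilon$. From a 3-SAT formula one can construct in polynomial time a game on a network, with starting points and targets at vertices, that has the following properties. If the formula is satisfiable, the team wins at speed $\alpha$. Otherwise it does not win at speed $\beta$.

**Proof.** Let the variables be $z_1,\dots,z_k$, each occurring in some clause. Fix an integer $\ell>(\alpha+2)/\varepsilon$ and put $H=3\ell$. Then

$$
\ell>\beta,\qquad \alpha H>\beta\ell,\qquad (\alpha+2)v>\beta(v+1)\quad\text{for all }v\ge\ell . \tag{6}
$$

*Construction.* Take the complete $(k+1)$-ary tree of depth $2\ell$ with edges of length $1$. For each leaf $u$ and each clause $C$, attach an edge of length $\ell$ from $u$ to a new *terminal* $x_{u,C}$. Call the resulting tree $\mathcal T$. The evader starts at its root, and $T$ is the set of terminals, all of which have depth $H$.

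For each literal $\xi$, take the subtree of $\mathcal T$ obtained by deleting the terminal edges of the clauses that do not contain $\xi$. Let $\mathcal T_\xi$ be a copy of this subtree with all lengths multiplied by $\alpha$. Identify each terminal of $\mathcal T_\xi$ with the same terminal of $\mathcal T$. Identify the roots of $\mathcal T_{z_i}$ and $\mathcal T_{\neg z_i}$, and let pursuer $i$ start there. Since $\ell$ is fixed, the network has polynomial size.

Let $\Pi$ be the natural projection of the network onto $\mathcal T$. It preserves lengths in $\mathcal T$ and divides lengths in the copies by $\alpha$.

*Satisfiable formulas.* Fix a satisfying assignment, and let $\xi_i$ be the true literal of $z_i$. Until it first reaches $T$, the evader stays in $\mathcal T$. Pursuer $i$ takes the point of $\Pi(\mathcal T_{\xi_i})$ nearest to the evader in $\mathcal T$, and occupies the copy of that point. This requires speed at most $\alpha$. When the evader reaches $x_{u,C}$, some $\xi_i$ belongs to $C$, and pursuer $i$ is at $x_{u,C}$.

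*Unsatisfiable formulas.* Suppose that a strategy wins at speed $\beta$. Using non-anticipativity, we construct an evader path step by step. Write $\mathcal T(u)$ for the subtree consisting of $u$ and everything below it.

The evader starts at the root $u_0$. For $j=1,\dots,2\ell$, it is at $u_{j-1}$ at time $j-1$. This vertex has $k+1$ children, so some child $u_j$ satisfies

$$
\Pi(p_i(j-1))\notin\mathcal T(u_j)\quad\text{for all }i. \tag{7}
$$

The evader moves to $u_j$.

At time $2\ell$, declare $z_i$ true exactly when pursuer $i$ is in $\mathcal T_{z_i}$ but not at its root. Choose a clause $C$ that this assignment falsifies. The evader runs to $x=x_{u_{2\ell},C}$ and arrives at time $H$.

By (2), some pursuer $i$ is at $x$ at time $H$. Let $x'$ be the first terminal that it visits, at time $t'\le H$. Until $t'$ it stays in its own two copies. Its projection therefore has speed at most $\beta/\alpha$ before $t'$, and at most $\beta$ afterwards. We claim that, for $0\le j\le2\ell$,

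$$
x'\in\mathcal T(u_j)\ \Longrightarrow\ t'\ge j-1+\frac{\alpha(H-j)}\beta . \tag{8}
$$

For $j=0$ this holds because the projection starts at the root. Let $j\ge1$. If $t'<j$, put $j'=\lfloor t'\rfloor+1\le j$. By (7), the projection would travel from outside $\mathcal T(u_{j'})$ to $x'$ in less than unit time. That distance is at least $\ell>\beta$, which is impossible. So $t'\ge j$. By (7) again, the projection covers a distance of at least $H-j$ between the times $j-1$ and $t'$. This proves (8).

Suppose $x'\ne x$, and let $u_j$ be their deepest common ancestor. Their distance in $\mathcal T$ is $2(H-j)$, so $H\ge t'+2(H-j)/\beta$. Together with (8), this gives

$$
(\alpha+2)(H-j)\le\beta(H-j+1).
$$

Since $H-j\ge\ell$, this contradicts (6).

Hence $x'=x$. The pursuer arrives there through a copy $\mathcal T_\xi$ with $\xi\in\{z_i,\neg z_i\}$ and $\xi\in C$. By (8) with $j=2\ell$, we have $t'>2\ell$. The pursuer cannot visit its root during $[2\ell,t']$, because reaching a terminal from there takes time at least $\alpha H/\beta>\ell$. Its two copies share only the root and terminals.

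So at time $2\ell$ the pursuer is in $\mathcal T_\xi$, at neither the root nor a terminal. Then $\xi$ is true under the assignment, contrary to the choice of $C$. ∎

The following lemma transfers the construction to space. Its proof is in Appendix A.

**Lemma 15.** Let $Y$ be a finite connected network without loops, with rational edge lengths at least $1$, and let $0<\chi<1$ be rational. In polynomial time one can construct a connected union $X\subset\mathbb R^3$ of finitely many rational convex polytopes with nonempty interiors, with the following property. There are $(1+\chi)$-Lipschitz maps $\iota:Y\to X$ and $r:X\to Y$ such that, for every vertex $v$, the point $\iota(v)$ is rational and $r(\iota(v))=v$.

**Proof of Theorem 13.** (a) By Proposition 4, we have $\alpha_D\le\alpha$ in the first case and $\alpha_D>\alpha+\varepsilon$ in the second. Shortest path distances among polyhedral obstacles in $\mathbb R^3$ can be approximated within any fixed factor greater than $1$ in polynomial time [22,23]. Since $T$ is finite, the same is true of $\alpha_D$, and this separates the two cases.

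(b) Apply Lemma 14 with $\alpha'=\alpha/(1+\chi)^2$ and $\varepsilon/2$. Here the rational $\chi>0$ is so small that $\alpha'>1$ and

$$
(1+\chi)^2(\alpha+2-\varepsilon)\le\alpha'+2-\varepsilon/2 . \tag{9}
$$

Apply Lemma 15 to the resulting network $Y$, and transfer the starting points and targets by $\iota$.

Suppose the team wins in $Y$ at speed $v$. Given an evader path $e$ in $X$, let $\bar p_i$ be the responses in $Y$ to the $1$-Lipschitz path $t\mapsto r(e(t/(1+\chi)))$. The paths

$$
p_i(t)=\iota\big(\bar p_i((1+\chi)t)\big)
$$

are non-anticipative, have speed at most $(1+\chi)^2v$, and satisfy (2). So the team wins in $X$ at speed $(1+\chi)^2v$. Exchanging $r$ and $\iota$ gives the same implication from $X$ to $Y$.

A satisfiable formula therefore gives a win in $X$ at speed $\alpha$. By (9), an unsatisfiable formula excludes a win in $X$ at speed $\alpha+2-\varepsilon$. ∎

## 6 Application

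Task assignment methods split a large game among small coalitions, so it matters how many pursuers a win requires [6,9].

The construction of Section 3 shows that the dominance test can understate this number by an arbitrary amount. Every target there is hidden from $e_0$ by the corner, so $d(e_0,x)=1+\|x\|$. Lemma 6(b) with $u=s/2$ then shows that each pursuer, taken alone, passes the dominance test for the whole target. Yet the counting argument in Section 3.2 shows that no proper subteam wins at speed $\alpha$. When the partition exists, the team wins and all $k$ pursuers are needed.

A small gain in speed restores a bound that depends on neither $k$ nor the target.

**Corollary 16.** For each $0<\varepsilon\le1$ there is a constant $C'(\varepsilon)$ with the following property. Let $X$ be a simply connected polygonal region with $n\ge1$ edges, and let $T$ be any closed target. If a team wins at speed $\alpha\ge1$, then some subteam of at most $C'(\varepsilon)\,n$ pursuers wins at speed $(1+\varepsilon)\alpha$. It captures the evader by time $C'(\varepsilon)\,d(e_0,T)$.

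**Proof.** Proposition 4 gives $\mu\le\alpha+1$. If $\alpha\ge2/\varepsilon$, then $\mu+1\le(1+\varepsilon)\alpha$, and the nearest pursuer suffices. Otherwise, normalize as in Section 4.2. By Lemmas 10 and 12, at most $K|Z|$ pursuers win the finite game, and $Z$ does not depend on the shape of $T$. Add the pursuer nearest to $e_0$, which is within distance $2(\alpha+1)\le5\alpha$, and apply Lemma 11. ∎

## 7 Conclusion

We have studied target defense by a team with a common speed and zero capture radius, under the non-anticipative information pattern. One corner is enough to make the exact problem strongly NP-hard. In simply connected polygonal regions, any fixed relative reserve of speed makes it solvable in polynomial time, linearly in the number of pursuers. For finite targets among three-dimensional polyhedral obstacles, the dominance test already has the best worst-case additive guarantee available in polynomial time, unless P = NP.

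Two limitations should be noted. The exponent $C(\varepsilon)$ obtained in Theorem 7 is doubly exponential in $1/\varepsilon$, so the scheme is not yet a practical algorithm. For planar regions with holes, our results give only the hardness of Theorem 5 and the additive bound of Proposition 4. Inequality (1) fails in such regions, and the networks of Lemma 14 are not planar in general. Whether these regions admit an approximation scheme is open.

## Appendix A: Proof of Lemma 15

Put $\psi=\chi/10$. Place the vertices of $Y$ at distinct rational points of the vertical axis, with heights in $[0,\psi]$.

For each edge, of length $l$ say, choose a rational apex at height $0$ whose distance from the axis lies in $[l/2,\,l/2+\psi]$. Choose the apices of different edges in different half-planes bounded by the axis. Draw the edge as the two segments from its apex to its endpoints.

Each segment has length in $[l/2,\,l/2+2\psi]$, and two segments can meet only at a common endpoint. Let $\iota$ map each half of an edge affinely onto its segment. Since $l\ge1$, this map multiplies lengths by a factor between $1$ and $1+4\psi$.

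Thicken each segment by taking its Minkowski sum with the cube $[-w,w]^3$, and let $X$ be the union of the resulting polytopes. Choose the rational $w>0$ so small that two of them meet only if their segments share an endpoint, and then only within distance $\psi$ of that endpoint. The distances between disjoint segments and the angles between adjacent ones are at least $2^{-P}$, where $P$ is polynomial in the input size. So $w$ can be chosen with polynomial bit length.

Define $r$ on each polytope in three steps. First project orthogonally onto the line of its segment. Next send all points within $\psi$ of an end, or beyond that end, to the end itself, and stretch the remaining part uniformly over the segment. Finally apply $\iota^{-1}$.

These definitions agree on overlaps, and $r(\iota(v))=v$ for every vertex $v$. Each segment has length at least $1/2$, so $r$ is Lipschitz on each polytope with constant $1/(1-4\psi)\le1+\chi$. A shortest path in $X$ splits into finitely many segments, each lying in one polytope. Hence the same constant holds on all of $X$. ∎
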